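# One Gradient Step Lowers the Degree of a Nonlinear Feature by One

Claude

*Autonomous unpublished manuscript*

## Abstract

Damian, Lee and Soltanolkotabi showed that one gradient step lets a two-layer network find the few directions on which a polynomial depends, and that this representation transfers to new tasks. We ask what transfers when the polynomial depends on all $d$ directions. We show that the step then learns a nonlinear feature. If $h$ is the degree $q$ component of the pretraining function, then ridge regression on the trained neurons learns polynomials in $h$ and $x$ as though $h$ had degree $q-1$. This requires no structural assumption on $h$.

As a consequence, for a generic $h$ and a non-degenerate link $g$ of degree $k\ge2$, a two-layer ReLU network learns $g(h(x))$ from $\tilde O(d^{(q-1)k})$ samples, while kernel methods need $\Omega(d^{qk})$. The exponent $(q-1)k$ is exact for this algorithm. Moreover, the trained network has, up to logarithmic factors, the smallest path norm of any two-layer network that approximates the target.

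## 1 Introduction

The advantage of two-layer networks over kernels is usually explained by alignment: the target has some relevant directions, and gradient descent turns the neurons towards them. Damian, Lee and Soltanolkotabi [1] made this precise for polynomials of degree $p$ with $r\ll d$ relevant directions. After one gradient step, a new polynomial of the same directions can be learned from about $r^p$ samples rather than $d^p$.

When $r=d$ this explanation predicts no gain. Consider $g(x^\top Ax)$, where $A$ has eigenvalues of equal magnitude and both signs. The leading term of the gradient at a neuron $w$ is proportional to $Aw$, whose distribution is rotation invariant and the same for every such $A$. Targets of this kind have become the standard example of what requires a third layer [2, 3, 4]. This leads us to ask:

> What does a gradient step learn, and what does it transfer, when there is no subspace to find?

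The answer lies in the *pair* formed by the initial weight and its gradient. The algorithm of [1] erases the initial weight by weight decay. We keep it, and find that the neurons together encode a nonlinear feature. We prove the following.

1. **Transfer learning.** Let $h$ be the degree $q$ component of an arbitrary pretraining function. After one step on $\tilde O(d^q)$ samples, a target $R(x)h(x)^k$ with $\deg R=\ell$ is learned from $\tilde O(d^{\ell+(q-1)k})$ samples. Each factor of $h$ saves a factor of $d$ (Theorem 4).
2. **Sample complexity.** Without a separate pretraining task, $g(h(x))$ is learned from $\tilde O(d^{(q-1)k})$ samples. For $g(x^\top Ax)$ this is the square root of the kernel rate (Theorem 1).
3. **Lower bound for kernels.** A kernel needs $\Omega(d^{qk})$ samples unless it contains $\Omega(d^q)$ bits about $h$. So the amount of pretraining we use is necessary (Theorem 2).
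4. **Lower bounds for two layers.** Every two-layer network that approximates $g(h)$ has squared path norm $\Omega(d^{(q-1)k})$, and one step attains this. Ridge regression needs $d^{(q-1)k-o(1)}$ samples on every wide, well-spread first layer, even one designed with knowledge of $h$ (Theorem 3).

At $q=1$ the exponent $(q-1)k$ vanishes, in agreement with the dimension-free transfer of linear features in [1].

## 2 Setup

### 2.1 Input Distribution and Target Function

Inputs are uniform on the sphere $\mathcal S\subset\mathbb R^d$ of radius $\sqrt d$. Gaussian inputs are discussed after Theorem 4. Let $\mathcal H_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$, let $B_\ell\asymp d^\ell$ be its dimension, and let $P_\ell$ be the projection onto it in $L^2(\mathcal S)$.

We fix $q\ge2$ and a *feature* $h\in\mathcal H_q$ with $\mathbb E h^2=1$. For $q=2$ this means $h(x)=x^\top Ax$ with $\operatorname{tr}A=0$. The first layer is trained on a source distribution and the second on a target distribution. The two may coincide. A parameter $\zeta\in[0,1]$ allows for misspecification.

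**Assumption 1 (source).** We have $\mathbb Ey^2\lesssim1$, and $f^\star(x)=\mathbb E[y\mid x]$ satisfies $\|P_qf^\star-\mu h\|\le\zeta$ for some $\mu$ with $|\mu|\asymp1$.

Any $f^\star$ with $\|P_qf^\star\|\asymp1$ qualifies, with $\zeta=0$ and $h$ its normalized degree $q$ component. For $q=2$ the matrix $A$ plays the role of the average Hessian in [1].

**Assumption 2 (target).** We have $\mathbb Ey^4\lesssim1$ and $\|\mathbb E[y\mid x]-g^\star\|\le\zeta$, where for a fixed integer $s$,
$$g^\star=\sum_{0\le j\le s/(q-1)}R_j\,h^j,\qquad \deg R_j+(q-1)j\le s,\qquad\|R_j\|\lesssim1 .$$

Here the $R_j$ are arbitrary polynomials in $x$. Thus $s$ is the degree of $g^\star$ when $h$ is counted as having degree $q-1$.

**Definition 1.** The feature $h$ is *flat* if $\sup_{\mathcal S}|h|\lesssim\sqrt d$.

For $q=2$ flatness says $\|A\|_{\rm op}\lesssim\|A\|_F/\sqrt d$, which is the opposite of low rank. A uniformly random unit element of $\mathcal H_q$ is flat with probability $1-e^{-d}$. Indeed, each value $h(z)$ is $O(1)$-sub-Gaussian, and a net of size $e^{O(d)}$ controls the supremum of a homogeneous polynomial of fixed degree.

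### 2.2 The Network and Loss

We use the square loss and the network
$$f_\theta(x)=\sum_{j=1}^ma_j\,\sigma(w_j\cdot x+b_j),\qquad\sigma=\mathrm{ReLU},$$
with $m$ even. Its *path norm* is $\sum_j|a_j||w_j|$. For $j\le m/2$ we initialize independently
$$w_j=u_j\sim\mathrm{Unif}(S^{d-1}),\qquad a_j=t_j\sim\mathrm{Unif}[-1,1],\qquad b_j=1/2 .$$
Neuron $j+m/2$ is a copy of neuron $j$ with the sign of $a_j$ reversed, so the initial output is zero.

### 2.3 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mathcal S)$ norm of a scalar or vector valued function. The letter $z$ denotes a point of $\mathcal S$, and $u=z/\sqrt d$. The variable $Z$ is standard normal with density $\varphi$, and $He_\ell$ are the Hermite polynomials.

Constants may depend on $q$, $s$, the link $g$ and the constants in the hypotheses, and $d$ is sufficiently large. The symbol $\tilde O$ hides powers of $\log(dN)$. A quantity is *negligible* if it is smaller than every power of $1/d$.

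## 3 Main Results

We study the following variant of the algorithm of [1].

> **Algorithm 1.** *Input:* $2n$ source samples $(x_i,y_i)$, $N$ independent target samples $(x_i',y_i')$, and weight decay $\lambda$.
>
> 1. **Preprocess.** Let $K_{q-1}$ be the reproducing kernel of the polynomials of degree less than $q$ on $\mathcal S$. Set $\hat f_{<q}=\frac1n\sum_{i>n}y_iK_{q-1}(x_i,\cdot)$, and $\tilde y_i=y_i-\hat f_{<q}(x_i)$ for $i\le n$.
> 2. **One step.** With $\eta_1=d^{(q-1)/2}$, set $W\leftarrow W-\eta_1\nabla_W\frac1{2n}\sum_{i\le n}(f_\theta(x_i)-\tilde y_i)^2$.
> 3. **New biases.** Draw $b_j\sim\mathrm{Unif}[-2\iota^2,2\iota^2]$ independently, where $\iota=\log^qd$.
> 4. **Head.** Run gradient descent on $a$ to the minimizer $\hat a$ of the strongly convex objective $\sum_{i\le N}(f_\theta(x_i')-y_i')^2+\lambda|a|^2$. Return the resulting network $\hat f$.

For $q=2$, step 1 removes the empirical mean and linear part, as in [1]. The two essential changes are that step 2 has no weight decay and that the initial $a_j$ have varying magnitudes. The initial bias $1/2$ allows odd $q$.

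In Theorems 1–3, $g$ is a fixed polynomial of degree $k\ge2$ and
$$s=(q-1)k .$$
Labels are $y=g(h(x))+\epsilon$, where $\epsilon$ is independent of $x$, centered, and has bounded fourth moment.

**Theorem 1.** *Let $h$ be flat and $\mathbb Eg'(Z)\ne0$. Run Algorithm 1 with this distribution as both source and target, with $N=n\ge d^s$ and $\lambda=m\sqrt{n/d^s}$. With probability at least $0.99$,*
$$\|\hat f-g(h)\|^2\le\tilde O\left(\sqrt{\frac{d^{(q-1)k}}n}+\frac{d^{(q-1)k}}m+\frac1d\right).$$

For example, a quadratic function of a flat quadratic form is a quartic in all $d$ variables, and it is learned from $\tilde O(d^2)$ samples. This is the order of the number of unknown parameters.

A kernel method trained on $N$ points returns a function in a space of dimension at most $N$. The next theorem bounds what any such space can do, even if it is chosen with some knowledge of $h$.

**Theorem 2.** *Let $h$ be uniform on the unit sphere of $\mathcal H_q$. Let $V$ be a random subspace of $L^2(\mathcal S)$ of dimension at most $N$, and let $I(h;V)$ be the mutual information. There are constants $c,C>0$ such that*
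$$\mathbb E\inf_{f\in V}\|f-g(h)\|\ge c-C\sqrt{\frac N{d^{qk}}}-C\sqrt{\frac{I(h;V)}{d^q}} .$$

Three consequences follow.

- A fixed kernel has $I(h;V)=0$. It therefore needs a factor $d^k$ more samples than Theorem 1, up to logarithms.
- A kernel built in any way from $n$ pretraining samples with $N(0,1)$ label noise has $I(h;V)\lesssim n$. No pretraining method improves on $d^{qk}$ with $n=o(d^q)$.
- A kernel selected from a fixed family $\mathcal K$ has $I(h;V)\le\log|\mathcal K|$. For $q\ge3$ this rules out composing a fixed kernel with any learned $d\times d$ matrix having $\operatorname{polylog}d$ bits per entry. In this sense the learned representation is necessarily nonlinear.

We next ask whether another first layer could do better.

**Definition 2.** Let $0<\gamma<1$. A first layer $(W,b)$ is *$\gamma$-spread* if $\|W\|_F^2\le md^\gamma$ and there is a set $J$ of at least $md^{-\gamma}$ neurons such that, for distinct $j,l\in J$,
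$$1/2\le|w_j|\le2,\qquad|b_j|\le1,\qquad|w_j\cdot w_l|\le d^{-\gamma/3}.$$

Apart from the norm bound, this constrains only a vanishing fraction of the neurons.

**Theorem 3.** *Let $h$ be flat. There is a constant $c>0$ for which the following hold. In (ii) and (iii), $\gamma\in(0,1)$ is fixed and $d^s\le m\le d^{O(1)}$.*

*(i) Every two-layer network $f$, of any width and with any 1-Lipschitz activation, that satisfies $\|f-g(h)\|\le c$ has path norm at least $c\,d^{s/2}$.*

*(ii) Fix any $\gamma$-spread first layer, which may depend on $h$ and $g$. If $N\le d^{s-3\gamma}$, then for every $\lambda>0$ the output of step 4 satisfies $\mathbb E\|\hat f-g(h)\|^2\ge c^2/2$.*

*(iii) Under Assumption 1 with $n\ge d^q$, the first layer produced by Algorithm 1 is $\gamma$-spread with probability $1-o(1)$.*

Parts (ii) and (iii) show that the exponent in Theorem 1 is exact, even for noiseless labels and the best $\lambda$.

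The algorithm also attains the bound in (i). With probability $0.99$ we have $\lambda|\hat a|^2\le\sum_iy_i'^2\lesssim N$, and $\|W\|_F^2\lesssim m$ by Lemma 1 below. The path norm is then $O((Nd^s)^{1/4})$, which is $\tilde O(d^{s/2})$ for $N=d^s\operatorname{polylog}d$. Further training can reduce it by at most logarithmic factors.

Theorem 1 follows from our transfer theorem, which needs neither flatness nor a polynomial source.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with $n\ge d^q$, $N\ge d^s$ and $\lambda=m\sqrt{N/d^s}$. With probability at least $0.99$,*
$$\|\hat f-g^\star\|^2\le\tilde O\left(\frac{d^q}n+\sqrt{\frac{d^s}N}+\frac{d^s}m+\frac1d+\zeta^2\right).$$

For example, after pretraining on $x^\top Ax$, the degree seven polynomial $x_1(x^\top Ax)^3$ is learned from $\tilde O(d^4)$ samples.

Theorem 1 also holds for $x\sim N(0,I_d)$ if the network receives $\bar x=\sqrt d\,x/|x|$. Since $h(x)=(|x|/\sqrt d)^qh(\bar x)$, the functions $g(h(x))$ and $g(h(\bar x))$ differ by $O(d^{-1/2})$ in $L^2$, and this is absorbed in $\zeta$.

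## 4 Related Work

The analysis of a single large gradient step goes back to [1] and to Ba et al. [5]. Dandi et al. [6] showed that, for a target with finitely many relevant directions and first nonzero Hermite degree $q$, the neurons align at batch size $d^q$. Later work describes the resulting features and kernel [7, 8] and lowers the sample complexity by taking more steps [9]. These results concern low-dimensional targets. Our Lemma 1 is a version of the gradient expansions in [1, 6] without a rank assumption.

Two-layer networks are also known to beat kernels on some targets with many relevant directions, through neurons that specialize [10, 11]. Our argument does not use specialization.

The closest work is on three-layer networks. Nichani, Damian and Lee [2] learn $g(x^\top Ax)$ from $\tilde O(d^2)$ samples. They observe that kernels need $d^{2k}$ samples, that the guarantee of [1] does not apply, and that two-layer networks of polynomial size cannot approximate $\mathrm{ReLU}(x^\top Ax)$ to high accuracy. Wang, Nichani and Lee [3] obtain $\tilde O(d^q)$ for a class of degree $q$ features, and Fu et al. [4] treat several quadratic features. Three layers therefore remain more efficient when $k$ is large. For two layers we know of no earlier guarantee below the kernel rate on these targets. Our bound $d^k$ for $q=2$ is also below the bound $d^{k+1}$ that [2] extract from the three-layer analysis of Allen-Zhu, Li and Liang [12].

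Several of our tools are borrowed. Lemma 7 is an approximate Stein lemma in the spirit of [2, 3], proved by the usual contraction estimates [13]. Representing polynomials through random biases follows [1]. Lemma 6 is a standard leave-one-out argument; see [14] for a related analysis. Theorem 2 combines the dimension argument for kernels [15, 16] with an information inequality [17]. Theorem 3(i) uses the harmonic method of Daniely [18]. The main new ingredients are the identity in Lemma 2 and its stability, Lemma 3.

## 5 Proof Sketches

### 5.1 Proof of Theorems 1 and 4

Since the initial output is zero, step 2 sends neuron $j\le m/2$ to
$$w_j=u_j+t_jG(z_j),\qquad G(z):=\frac{\eta_1}n\sum_{i\le n}\tilde y_i\,x_i\,\mathbf 1\{u\cdot x_i>-1/2\},$$
where $z_j=\sqrt d\,u_j$. The vector field $G$ is close to a multiple of the Euclidean gradient of $h$.

**Lemma 1.** *Under Assumption 1 with $n\ge d^q$, there is a deterministic $\nu$ with $|\nu|\asymp1$ such that*
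$$\mathbb E\|G/\nu-\nabla h\|^2\lesssim\delta^2:=\frac{d^q}n+\frac1d+\zeta^2 .$$

The preactivation of a neuron is $\alpha+t\beta+b$, with $\alpha=u\cdot x$ and $\beta=G(z)\cdot x$. By combining neurons with different $t$ and $b$, the head can form any polynomial in $\alpha$ and $\beta$, with coefficients that depend on $z$. The next identity says which polynomial to form. Let $K_s$ be the reproducing kernel of the polynomials of degree at most $s$. It is a polynomial in $\alpha$.

**Lemma 2.** *If $\deg R+(q-1)j\le s$, then for every $x\in\mathcal S$,*
$$\mathbb E_z\Big[K_s(x,z)\,R(z)\,\big(x\cdot\nabla h(z)\big)^j\Big]=q^jR(x)h(x)^j .$$

*Proof.* Fix $x$. The function $z\mapsto R(z)(x\cdot\nabla h(z))^j$ is a polynomial of degree at most $s$, so the left side is its value at $z=x$. Euler's identity gives $x\cdot\nabla h(x)=qh(x)$. ∎

This is where the degree drops. Of the $q$ copies of $x$ in each factor $h(x)$, the trained weight supplies one, and the kernel only has to supply the other $q-1$. The cost in squared norm is $\mathbb E_zK_s(x,z)^2\asymp d^s$.

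The difficulty is that the identity relies on cancellation in an integrand of size $d^{s/2}$. A direct estimate would need $\delta\ll d^{-s/2}$, which Lemma 1 does not give for any $n$. We show that errors are in fact not amplified, unless they point in the radial direction. For a vector field $V$ put $[V](z)=|V(z)|+|z\cdot V(z)|$.

**Lemma 3.** *Fix $s,k\ge0$. For all measurable $c:\mathcal S\to\mathbb R$ and $V_1,\dots,V_k:\mathcal S\to\mathbb R^d$ for which the right side is finite,*
$$\Big\|\,x\mapsto\mathbb E_z\Big[K_s(x,z)\,c(z)\prod_{i\le k}x\cdot V_i(z)\Big]\Big\|\lesssim\Big\|c\prod_{i\le k}[V_i]\Big\| .$$

The radial error in $G$ adds a multiple of $\alpha$ to $\beta$, so the head can cancel it exactly. Lemma 3 handles the remaining error. Sampling $m$ neurons and applying a bound for ridge regression gives Theorem 4. For Theorem 1 we check that $P_qg(h)\approx\mathbb E[g'(Z)]\,h$.

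### 5.2 Proof of Theorems 2 and 3

Both proofs test against the top component $F_h=P_{qk}(h^k)$. For random $h$ it is isotropic in a space of dimension about $d^{qk}$, and it is a Lipschitz function of a point on a sphere of dimension about $d^q$. This gives Theorem 2.

For flat $h$, the correlation of $F_h$ with any unit neuron is $O(d^{-s/2})$, which gives Theorem 3(i). On a spread layer the feature vectors of the training points are far from linearly dependent. We deduce that a successful ridge solution has squared path norm at most about $N$, however small $\lambda$ is. This contradicts (i) when $N\ll d^s$.

## 6 Discussion and Future Work

A gradient step helps a two-layer network even when the target has no low-dimensional structure. Each occurrence of the learned feature becomes cheaper by a factor of $d$. For a linear feature that is the whole cost, and for a flat feature of higher degree it is all that two layers can save in path norm.

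Our sample lower bound covers ridge regression on a spread layer that is independent of the data used for the head. It does not cover every way of training a two-layer network, and we do not know whether training both layers on the same data can lower the exponent. It would also be interesting to know whether a target built from several nonlinear features can obtain the same saving on each of them after several steps.

## A Proofs

### A.1 Spherical Harmonics

We use four standard facts. For the first two see [19].

**(F1) Tensors.** The mean over $\mathcal S$ of a homogeneous polynomial of degree $2\ell$ is $\prod_{j<\ell}\frac d{d+2j}$ times its Gaussian mean. Each $\phi\in\mathcal H_\ell$ equals $\langle T_\phi,x^{\otimes\ell}\rangle$ for a symmetric traceless tensor $T_\phi$, and $\|\phi\|\asymp\|T_\phi\|_F$. Slices of $T_\phi$ are traceless as well, so
$$\|\nabla\phi\|\lesssim\|\phi\|,\qquad\mathbb E_u\|T_\phi(u^{\otimes j})\|_F^2\asymp d^{-j}\|\phi\|^2\quad(j\le\ell).$$

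**(F2) Gegenbauer polynomials.** Let $Q_\ell$ be the orthonormal polynomials for the law of $\alpha=u\cdot x$. Their coefficients converge to those of $He_\ell/\sqrt{\ell!}$ as $d\to\infty$. We have
$$K_s(x,z)=\sum_{r\le s}\sqrt{B_r}\,Q_r(u\cdot x).$$
With $\hat\psi_\ell=\mathbb E[\psi(\alpha)Q_\ell(\alpha)]$, the Funk–Hecke formula reads
$$\mathbb E_x[\phi(x)\psi(u\cdot x)]=\hat\psi_\ell\,B_\ell^{-1/2}\,\phi(z)\qquad(\phi\in\mathcal H_\ell).$$

**(F3) Hypercontractivity** [20]. A scalar or vector valued polynomial $f$ of degree at most $\ell$ satisfies $\|f\|_{L^r}\le r^{\ell/2}\|f\|$ for $r\ge2$. In particular, for $\ell\ge1$ the probability that $|f|>\|f\|\log^\ell d$ is negligible.

**(F4) Concentration.** An $L$-Lipschitz function on the unit sphere of $\mathbb R^D$ is sub-Gaussian about its mean with variance proxy $O(L^2/D)$. On $\mathcal S$ the variance proxy is $O(L^2)$.

### A.2 The First Gradient

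*Proof of Lemma 1.* Let $\psi(\alpha)=\mathbf 1\{\alpha>-1/2\}$ and define
$$(\mathcal Gf)(z)=\mathbb E_x[f(x)\,x\,\psi(u\cdot x)].$$
By (F2), coordinate $a$ of $\mathcal Gf$ is $\sum_\ell\tau_\ell P_\ell(x_af)$, where $\tau_\ell=\hat\psi_\ell B_\ell^{-1/2}$ and $|\hat\psi_\ell|\le1$. Moreover
$$\hat\psi_{q-1}\to He_{q-2}(-1/2)\,\varphi(1/2)/\sqrt{(q-1)!}.$$
This limit is nonzero, because rational roots of a monic integer polynomial are integers. Hence $|\eta_1\tau_{q-1}|\asymp1$.

*Population term.* Put $c_\ell=d/(d+2\ell-2)$. For $\phi\in\mathcal H_\ell$ the polynomial $x_a\phi-|x|^2\partial_a\phi/(d+2\ell-2)$ is harmonic. So on $\mathcal S$, the function $x_a\phi$ equals $c_\ell\partial_a\phi$ plus an element of $\mathcal H_{\ell+1}$.

Let $f=P_{\ge q}f^\star$. Then $x_af$ has no component of degree below $q-1$, and
$$P_{q-1}(x_af)=c_q\,\partial_aP_qf,\qquad P_q(x_af)=c_{q+1}\,\partial_aP_{q+1}f,\qquad\sum_a\|P_{>q}(x_af)\|^2\le d\|f\|^2 .$$
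Since $B_\ell$ increases with $\ell$,
$$\|\mathcal Gf-\tau_{q-1}c_q\nabla P_qf^\star\|^2\lesssim\frac1{B_q}+\frac d{B_{q+1}}\lesssim d^{-q}.\tag{1}$$

*Preprocessing error.* The function $e=\hat f_{<q}-P_{<q}f^\star$ is an average of $n$ independent centered terms. Therefore
$$\mathbb E\|e\|^2\lesssim\frac{d^{q-1}}n\le1,\qquad\mathbb E\|\mathcal Ge\|^2\le\frac1n\mathbb E\big[y^2\,\|\mathcal GK_{q-1}(x,\cdot)\|^2\big].$$
By rotation invariance $\|\mathcal GK_{q-1}(x,\cdot)\|^2$ does not depend on $x$. It thus equals its mean, which is $\|\mathcal GP_{<q}\|_{HS}^2\le\|\mathcal G\|_{HS}^2\le d$. Hence $\mathbb E\|\mathcal Ge\|^2\lesssim d/n$.

*Sampling error.* Given $e$, the field $G/\eta_1$ is an average of $n$ independent terms with mean $\mathcal G(f-e)$. Its variance is at most $d\,\mathbb E[\tilde y_1^2\mid e]/n$, which has expectation $O(d/n)$.

Add these two bounds to (1), multiply by $\eta_1^2=d^{q-1}$, and use $\|\nabla P_qf^\star-\mu\nabla h\|\lesssim\zeta$. This proves the lemma with $\nu=\mu\eta_1\tau_{q-1}c_q$. ∎

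### A.3 Stability of the Identity

Let $\mathbb E^{(j)}$ denote expectation when $x$ consists of the first $d$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^{d+2j}$. Thus $\mathbb E^{(0)}$ is the mean over $\mathcal S$. The uniform law on a ball is a marginal of the uniform law on the sphere in two more dimensions. The divergence theorem therefore gives, for polynomials $F$,
$$\mathbb E^{(j)}[x_aF(x)]=\frac d{d+2j}\,\mathbb E^{(j+1)}[\partial_aF(x)].\tag{2}$$

We also need the following bound on the $p$-th derivative of $Q_r$. For fixed $r$ and $j\ge p$,
$$\big|\mathbb E^{(j)}Q_r^{(p)}(u\cdot x)\big|\lesssim d^{-(r-p)/2}.\tag{3}$$
For $p>r$ the left side is zero, so let $p\le r$. Under $\mathbb E^{(j)}$ the density of $\alpha=u\cdot x$ is proportional to $(1-\alpha^2/d)^{(d-3)/2+j}$. Hence
$$\mathbb E^{(j)}Q_r^{(p)}(\alpha)=(1+o(1))\,\mathbb E^{(p)}\big[Q_r^{(p)}(\alpha)(1-\alpha^2/d)^{j-p}\big].$$
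By the derivative rule for Gegenbauer polynomials, $Q_r^{(p)}$ is orthogonal under $\mathbb E^{(p)}$ to all polynomials of degree less than $r-p$. On expanding the last factor, only terms $\alpha^{2i}/d^i$ with $2i\ge r-p$ contribute. The moments of $\alpha$ and the coefficients of $Q_r$ are bounded, so (3) follows.

*Proof of Lemma 3.* By moving scalar factors into $c$, we may assume $[V_i]\le1$. Fix $z$ and write $v_i=V_i(z)$, so that $|v_i|\le1$ and $|u\cdot v_i|\le d^{-1/2}$. We claim that for $r\le s$, $\ell\le s+k$ and $\phi\in\mathcal H_\ell$,
$$\Big|\mathbb E_x\Big[\phi(x)\,Q_r(u\cdot x)\prod_iv_i\cdot x\Big]\Big|\lesssim d^{-r/2}\sum_{j\le\ell}d^{j/2}\,\|T_\phi(u^{\otimes j})\|_F .\tag{4}$$

Let $F(x)=Q_r(u\cdot x)\prod_iv_i\cdot x$. Apply (2) to each of the $\ell$ copies of $x$ in $\phi$. A derivative that falls on another of these copies produces a trace of $T_\phi$, which vanishes. So the expectation in (4) is a bounded multiple of $\mathbb E^{(\ell)}\langle T_\phi,\nabla^\ell F\rangle$.

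Expand by the product rule. In a given term, $j$ derivatives fall on $Q_r$ and the other $\ell-j$ fall on distinct linear factors. This produces a coefficient $T_\phi(u^{\otimes j},v_{i_1},\dots,v_{i_{\ell-j}})$, of absolute value at most $\|T_\phi(u^{\otimes j})\|_F$.

Now remove the surviving linear factors one at a time with (2). In each step the derivative does one of two things.

- It falls on another linear factor, and gives $v_i\cdot v_{i'}=O(1)$.
- It falls on $Q_r$, and gives $u\cdot v_i=O(d^{-1/2})$.

If the second case occurs $b$ times, we end with $O(d^{-b/2})\,\mathbb E^{(j')}Q_r^{(j+b)}$ for some $j'\ge\ell+b\ge j+b$. By (3) this is $O(d^{-(r-j)/2})$. The number of terms is bounded, which proves (4).

Multiply (4) by $\sqrt{B_r}\,|c(z)|$, average over $z$ and sum over $r\le s$. By Cauchy–Schwarz and (F1), the function in the lemma has inner product $O(\|c\|\|\phi\|)$ with $\phi$. That function is a polynomial of degree at most $s+k$, so its norm is $O(\|c\|)$. ∎

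### A.4 Random Feature Approximation

In this section $t\sim\mathrm{Unif}[-1,1]$ and $b\sim\mathrm{Unif}[-2\iota^2,2\iota^2]$ are independent.

**Lemma 4.** *Let $\Psi(\alpha,\beta)$ be a polynomial of degree at most a constant $p$, with coefficients bounded by $M$. There is a function $v(t,b)$, depending linearly on $\Psi$, such that $|v|\le\tilde O(M)$ and*
$$\bar\Psi(\alpha,\beta):=\mathbb E_{t,b}[v(t,b)\,\sigma(\alpha+t\beta+b)]$$
*equals $\Psi(\alpha,\beta)$ whenever $|\alpha|+|\beta|\le\iota^2$. Moreover $|\bar\Psi|\le\tilde O(M)$ everywhere.*

*Proof.* It suffices to treat $\Psi=\alpha^i\beta^j$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set $\omega(y)=y^{i+j}\chi(y/\iota^2)$. Two integrations by parts give $\omega(y)=\int\omega''(-b)\sigma(y+b)\,db$.

Let $\pi_j$ be the polynomial of degree at most $p$ with $\mathbb E[\pi_j(t)t^l]=\mathbf 1\{l=j\}$ for all $l\le p$. Take
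$$v(t,b)=4\iota^2\binom{i+j}j^{-1}\pi_j(t)\,\omega''(-b).$$
Then $\bar\Psi=\binom{i+j}j^{-1}\mathbb E_t[\pi_j(t)\,\omega(\alpha+t\beta)]$. This is always $\tilde O(1)$, and it equals $\alpha^i\beta^j$ on the stated region. ∎

Write $f_a$ for the network with head $a$ and the first layer produced by steps 1–3.

**Lemma 5.** *Under the hypotheses of Theorem 4 there is a head $a^\star$, independent of the target samples, with*
$$\mathbb E\|f_{a^\star}-g^\star\|^2\le\tilde O(\delta^2+d^s/m),\qquad\mathbb E|a^\star|^2\le\tilde O(d^s/m).$$

*Proof.* Condition on the source samples. Let
$$D=G/\nu-\nabla h,\qquad D^\perp=D-(u\cdot D)u,\qquad\Omega=\{z:|D(z)|\le1,\ |\nabla h(z)|\le\iota\}.$$
By Markov's inequality and (F3), the measure of $\Omega^c$ is at most $\|D\|^2$ plus a negligible term. Define
$$\Psi_z(\alpha,\beta)=\mathbf 1_\Omega(z)\Big(\sum_{r\le s}\sqrt{B_r}\,Q_r(\alpha)\Big)\sum_jq^{-j}R_j(z)\Big(\frac\beta\nu-\big(u\cdot D(z)\big)\alpha\Big)^j .$$
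Its coefficients are bounded by $M(z)\lesssim d^{s/2}\mathbf 1_\Omega(z)\sum_j|R_j(z)|$. At $\alpha=u\cdot x$ and $\beta=G(z)\cdot x$, the last bracket equals $x\cdot(\nabla h(z)+D^\perp(z))$.

*Step 1: polynomial activations.* Let $f_1(x)=\mathbb E_z\Psi_z(u\cdot x,G(z)\cdot x)$. By Lemma 2 and the binomial theorem, $f_1-g^\star$ is a bounded linear combination of the functions
$$\mathbb E_z\big[K_s\,\mathbf 1_{\Omega^c}R_j\,(x\cdot\nabla h)^j\big]\qquad\text{and}\qquad\mathbb E_z\big[K_s\,\mathbf 1_\Omega R_j\,(x\cdot\nabla h)^{j-i}(x\cdot D^\perp)^i\big],\quad1\le i\le j .$$
We have $[\nabla h]=|\nabla h|+q|h|$. Also $[D^\perp]\le|D|$, because $z\cdot D^\perp=0$. Lemma 3 therefore gives $\|f_1-g^\star\|\lesssim\|Y\xi\|$, where
$$Y=\sum_j|R_j|\,(1+|\nabla h|+q|h|)^j,\qquad\xi=\mathbf 1_{\Omega^c}+|D|\,\mathbf 1_\Omega\le1 .$$
By (F3), $Y$ has bounded fourth moment and is $\tilde O(1)$ outside a set of negligible measure. So $\|f_1-g^\star\|^2\le\tilde O(\|D\|^2)$ up to a negligible term.

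*Step 2: ReLU activations.* Apply Lemma 4 to each $\Psi_z$. This gives $v(z,t,b)$, which vanishes for $z\notin\Omega$ and satisfies $\mathbb Ev^2\le\tilde O(d^s)$. Let
$$f_2(x)=\mathbb E_{z,t,b}\big[v(z,t,b)\,\sigma\big((u+tG(z))\cdot x+b\big)\big].$$
For $z\in\Omega$ we have $|G(z)|\lesssim\iota$. So the event $|u\cdot x|+|G(z)\cdot x|>\iota^2$ has negligible probability over $x$, uniformly in $z\in\Omega$. Both $\Psi_z$ and $\bar\Psi_z$ have $L^4$ norm $\tilde O(M(z))$ as functions of $x$, and they agree outside this event. By Cauchy–Schwarz, $\|f_2-f_1\|$ is negligible.

*Step 3: finite width.* Set $a_j^\star=\frac2mv(z_j,t_j,b_j)$ for $j\le m/2$, and $a_j^\star=0$ otherwise. Then $\mathbb E|a^\star|^2\le\tilde O(d^s/m)$. The function $f_{a^\star}$ is an average of $m/2$ independent functions with mean $f_2$. A neuron with $z\in\Omega$ has $L^2$ norm $\tilde O(1)$, so $\mathbb E\|f_{a^\star}-f_2\|^2\le\tilde O(d^s/m)$.

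Finally, average over the source samples and apply Lemma 1. The negligible terms are absorbed because $\delta^2\ge1/d$. ∎

### A.5 Proof of Theorem 4

Fix the first layer and write $\Phi(x)=\sigma(Wx+b)\in\mathbb R^m$. We drop the primes on the target samples and add one more independent sample. For these $N+1$ samples, put $\Phi_i=\Phi(x_i)$ and use the following notation:

- $\mathcal J$ is the ridge objective, and $r_i$ are the residuals $y_i-a\cdot\Phi_i$ of its minimizer;
- $e_i$ is the residual at sample $i$ of the ridge fit to the other $N$ samples;
- $\mathbf K$ is the Gram matrix of the $\Phi_i$.

Each $e_i$ has the law of $y-\hat f(x)$ at a fresh sample. The standard ridge and leave-one-out identities are
$$\min\mathcal J=\sum_iy_ir_i,\qquad\frac{e_i}{1+\Phi_i^\top\big(\lambda I+\sum_{l\ne i}\Phi_l\Phi_l^\top\big)^{-1}\Phi_i}=r_i=\lambda\big[(\mathbf K+\lambda I)^{-1}\big]_{ii}\,e_i .\tag{5}$$

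**Lemma 6.** *If $\|W\|_F^2+|b|^2\le L$ and $\mathbb Ey^4\lesssim1$, then for every fixed $a$,*
$$\mathbb E(\hat f(x)-y)^2\le\mathbb E(f_a(x)-y)^2+\frac{\lambda|a|^2}N+\tilde O\Big(\frac L\lambda+\frac{L^2}{\lambda^2}\Big).$$

*Proof.* Let $\rho=\max_i|\Phi_i|^2/\lambda$. By (5), $|e_i|\le(1+\rho)|r_i|$. Also $\sum_ir_i^2\le\min(\mathcal J(a),\mathcal J(0))$. Hence
$$\sum_ie_i^2\le\mathcal J(a)+(2\rho+\rho^2)\sum_iy_i^2 .$$
Since $|\Phi(x)|\le|Wx|+|b|$, (F3) gives $(\mathbb E\rho^4)^{1/4}\le\tilde O(L/\lambda)$. Divide by $N+1$, take expectations, and apply Cauchy–Schwarz to the last term. ∎

*Proof of Theorem 4.* Lemma 1 gives $\mathbb E\|W\|_F^2\lesssim m$. By Lemma 5 and Markov's inequality, with probability $0.995$ over the randomness in steps 1–3,
$$\|W\|_F^2+|b|^2\le\tilde O(m),\qquad|a^\star|^2\le\tilde O(d^s/m),\qquad\|f_{a^\star}-g^\star\|^2\le\tilde O(\delta^2+d^s/m).$$
On this event apply Lemma 6 with $a=a^\star$ and $\lambda=m\sqrt{N/d^s}$. Let $\bar g=\mathbb E[y\mid x]$, and subtract $\mathbb E(y-\bar g(x))^2$ from both sides. We obtain
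$$\mathbb E\|\hat f-\bar g\|^2\le\|f_{a^\star}-\bar g\|^2+\tilde O\big(\sqrt{d^s/N}\big).$$
The theorem follows from $\|\bar g-g^\star\|\le\zeta$ and Markov's inequality. ∎

### A.6 Proof of Theorem 1

**Lemma 7.** *If $h$ is flat, then $\|P_qg(h)-\mathbb E[g'(Z)]\,h\|\lesssim d^{-1/2}$.*

*Proof.* By flatness and polarization, $|T_h(v_1,\dots,v_q)|\lesssim d^{(1-q)/2}$ for all unit vectors $v_i$. An order $j$ tensor of unit Frobenius norm is the sum of its $d^{j-1}$ fibers. These are rank one tensors whose norms sum to at most $d^{(j-1)/2}$. Hence for $1\le j<q$, the $d^j\times d^{q-j}$ flattening of $T_h$ has operator norm
$$O\big(d^{(j-1)/2}\,d^{(q-j-1)/2}\,d^{(1-q)/2}\big)=O(d^{-1/2}).$$

Let $\phi\in\mathcal H_q$ have unit norm, and let $\mathbb E_{\mathcal N}$ denote the mean under $N(0,I_d)$. A homogeneous harmonic polynomial lies in a single Wiener chaos. By the product formula [13], the nonconstant chaos components of $\nabla h\cdot\nabla\phi$ are given, up to bounded factors, by the symmetrized contractions of $T_h$ with $T_\phi$ along $j=1,\dots,q-1$ indices. Each has Frobenius norm $O(d^{-1/2})$ by the flattening bound. So $\nabla h\cdot\nabla\phi$ has Gaussian variance $O(1/d)$.

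Since $q\phi=x\cdot\nabla\phi-\Delta\phi$, Gaussian integration by parts gives, for $i\ge1$,
$$\mathbb E_{\mathcal N}[h^i\phi]=\frac iq\,\mathbb E_{\mathcal N}[h^{i-1}\nabla h\cdot\nabla\phi]=i\,\mathbb E_{\mathcal N}[h^{i-1}]\,\mathbb E_{\mathcal N}[h\phi]+O(d^{-1/2}).$$
All integrands are homogeneous. By (F1), the relation between the first and last expressions therefore holds on $\mathcal S$ as well.

Taking $\phi=h$ and using induction gives $\mathbb Eh^i=\mathbb EZ^i+O(d^{-1/2})$. Substituting back, $\langle g(h),\phi\rangle=\mathbb E[g'(Z)]\langle h,\phi\rangle+O(d^{-1/2})$, uniformly in $\phi$. ∎

*Proof of Theorem 1.* By Lemma 7, Assumption 1 holds with $\mu=\mathbb Eg'(Z)$ and $\zeta=O(d^{-1/2})$. Assumption 2 holds with constant $R_j$ and $s=(q-1)k$. The moment conditions follow from (F3). Since $s\ge q$, we have $d^q/n\le\sqrt{d^s/n}$, and Theorem 4 gives the claim. ∎

## B Lower Bounds

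### B.1 The Top Component

Let $p=qk$ and $F_h=P_p(h^k)$. If $g_k$ is the leading coefficient of $g$, then $P_pg(h)=g_kF_h$.

**Lemma 8.** *For all unit $h,h'\in\mathcal H_q$,*
$$\|F_h\|\asymp1,\qquad\|F_h-F_{h'}\|\lesssim\|h-h'\|,\qquad\sup_{\mathcal S}|F_h|\lesssim\sup_{\mathcal S}|h|^k .$$

*Proof.* The upper bound on $\|F_h\|$ and the Lipschitz bound follow from Hölder's inequality and (F3). For the rest we use the formula for harmonic projection [19]:
$$F_h=\sum_{j\le p/2}\kappa_j|x|^{2j}\Delta^j(h^k),\qquad\kappa_j=\frac{(-1)^j}{2^jj!\prod_{i=1}^j(d+2p-2-2i)}=O(d^{-j}).$$

Bombieri's inequality [21] states that $\|\operatorname{Sym}(S\otimes T)\|_F^2\ge\binom{i+j}i^{-1}\|S\|_F^2\|T\|_F^2$ for symmetric tensors of orders $i$ and $j$. So the symmetric tensor of the term $j=0$ has Frobenius norm $\gtrsim1$.

The tensor of $\Delta^j(h^k)$ is a bounded sum of contractions of $k$ copies of $T_h$. Those that contract a copy with itself vanish. The others have norm at most $\|T_h\|_F^k$ by Cauchy–Schwarz. Multiplication by $|x|^{2j}$ increases the norm by a factor of at most $d^{j/2}$. The terms with $j\ge1$ therefore have norm $O(d^{-1/2})$, and (F1) gives $\|F_h\|\gtrsim1$.

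Finally, by polarization the symmetric tensor of $h^k$ is $O(d^{-p/2}\sup|h|^k)$ on every tuple of unit vectors. For $x\in\mathcal S$ this gives
$$|\Delta^j(h^k)(x)|\lesssim d^j\,d^{(p-2j)/2}\,d^{-p/2}\sup|h|^k=\sup|h|^k .$$
Since $\kappa_j|x|^{2j}=O(1)$, the last bound follows. ∎

### B.2 Proof of Theorem 2

Let $X(h,V)$ be the norm of the projection of $F_h$ onto the space $P_pV$. Then
$$\inf_{f\in V}\|f-g(h)\|\ge|g_k|\big(\|F_h\|-X(h,V)\big).\tag{6}$$

First fix a subspace $V$ and let $h$ be uniform. The operator $\mathbb E[F_h\otimes F_h]$ commutes with rotations. Since $\mathcal H_p$ is irreducible, it is a multiple of the identity there. Its trace is $O(1)$, so
$$\bar X(V):=\mathbb E_hX(h,V)\lesssim\sqrt{N/B_p}.$$
By Lemma 8 and (F4), $\log\mathbb E_he^{t(X-\bar X(V))}\le Ct^2/B_q$ for all $t>0$.

Now take the joint law of $(h,V)$, and compare it with the product of its marginals using the Donsker–Varadhan inequality. This gives
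$$t\,\mathbb E\big[X(h,V)-\bar X(V)\big]\le I(h;V)+Ct^2/B_q .$$
Optimizing over $t$, we obtain $\mathbb EX\lesssim\sqrt{N/B_p}+\sqrt{I(h;V)/B_q}$. The theorem follows from (6) and Lemma 8. ∎

### B.3 Proof of Theorem 3

*Part (i).* For a neuron $(w,b)$ let $\psi(\alpha)=\sigma(|w|\alpha+b)$. Since $Q_p$ is orthogonal to constants and $\sigma$ is 1-Lipschitz, $|\hat\psi_p|\le|w|$. By (F2), Lemma 8 and flatness,
$$|\langle\sigma(w\cdot x+b),F_h\rangle|\le|w|\,B_p^{-1/2}\sup|F_h|\lesssim|w|\,d^{-qk/2+k/2}=|w|\,d^{-s/2}.$$
On the other hand $|\langle g(h),F_h\rangle|=|g_k|\|F_h\|^2\asymp1$. If $\|f-g(h)\|\le c$ for a small enough $c$, then $|\langle f,F_h\rangle|\gtrsim1$. Summing the first bound over the neurons proves (i).

*Part (ii).* Let $\Phi_J(x)$ be the restriction of $\Phi(x)$ to the set $J$ of Definition 2. Note that $|J|\ge d^{s-\gamma}\ge\max(2N,d)$.

*Step 1: $\mathbb E[\Phi_J\Phi_J^\top]\succeq c_1I$ for a constant $c_1>0$.* Choose a constant $L\ge2$ with $md^{-\gamma L/3}\to0$, and let $\ell\in\{L,L+1\}$. Put $\bar w_j=w_j/|w_j|$. By (F2), for distinct $j,l\in J$,
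$$\big|\mathbb E[Q_\ell(\bar w_j\cdot x)Q_\ell(\bar w_l\cdot x)]\big|=B_\ell^{-1/2}\big|Q_\ell(\sqrt d\,\bar w_j\cdot\bar w_l)\big|\lesssim d^{-\gamma\ell/3}.$$
By Gershgorin's theorem, the Gram matrix of these functions is at least $I/2$. Let $\psi_j(\alpha)=\sigma(|w_j|\alpha+b_j)$. Projecting onto $\mathcal H_L\oplus\mathcal H_{L+1}$ gives
$$\|a\cdot\Phi_J\|^2\ge\frac12\sum_{j\in J}a_j^2\big(\hat\psi_{j,L}^2+\hat\psi_{j,L+1}^2\big).$$
Uniformly over $|w_j|\in[1/2,2]$ and $|b_j|\le1$,
$$\hat\psi_{j,\ell}=|w_j|\,\varphi(b_j/|w_j|)\,He_{\ell-2}(-b_j/|w_j|)/\sqrt{\ell!}+o(1).$$
Consecutive Hermite polynomials have no common root, so the claim follows by compactness.

*Step 2: the feature vectors are far from dependent.* Fix a subspace $U\subset\mathbb R^J$ of dimension at most $N$. By Step 1,
$$\mathbb E\operatorname{dist}(\Phi_J(x),U)^2\ge c_1(|J|-N)\ge c_1|J|/2 .$$
This distance is $\|W_J\|_{\rm op}$-Lipschitz in $x$, and Gershgorin's theorem gives $\|W_J\|_{\rm op}^2\le4+|J|d^{-\gamma/3}\lesssim|J|d^{-\gamma/3}$. By (F4), the squared distance is at least $c_1|J|/8$ except with negligible probability.

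Take $N+1$ samples as in Section A.5. Restricting to the coordinates in $J$ can only decrease distances. By a union bound, except with negligible probability, each $\Phi_i$ has squared distance at least $c_1|J|/8$ from the span of the others. On this event,
$$\big[(\mathbf K+\lambda I)^{-1}\big]_{ii}\le\big[\mathbf K^{-1}\big]_{ii}\le\frac8{c_1|J|}\qquad\text{for all }i .$$

*Step 3: the solution has small path norm.* Adding a sample can only increase the minimum of the ridge objective, so $\lambda|\hat a|^2\le\min\mathcal J$. On the event of Step 2, (5) then gives
$$|\hat a|^2\le\frac1\lambda\sum_iy_ir_i\le\frac8{c_1|J|}\sum_i|y_ie_i| .$$
We may assume $\mathbb E\|\hat f-g(h)\|^2\le1$, since otherwise there is nothing to prove. Then $\mathbb E|y_ie_i|\lesssim1$. By Markov's inequality, $|\hat a|^2\lesssim N/|J|$ with probability at least $1/2$. In that case
$$\Big(\sum_j|\hat a_j||w_j|\Big)^2\le|\hat a|^2\|W\|_F^2\lesssim Nd^{2\gamma}\le d^{s-\gamma},$$
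and part (i) forces $\|\hat f-g(h)\|>c$. This proves (ii).

*Part (iii).* Lemma 1 gives $\mathbb E\|G\|^2\lesssim1$ and $\mathbb E\|W\|_F^2\lesssim m$. So with probability $1-o(1)$ we have $\|W\|_F^2\le md^\gamma$ and $\|G\|^2\le\log d$. The second bound implies that $|G(z)|\le\log d$ on at least half of $\mathcal S$.

Let $J$ be the set of $j\le m/2$ such that
$$|G(z_j)|\le\log d,\qquad|t_j|\le d^{-\gamma/2},\qquad|b_j|\le1 .$$
Given $G$, each $j$ belongs to $J$ independently with probability $\gtrsim d^{-\gamma/2}\iota^{-2}$. By the Chernoff bound, $|J|\ge md^{-\gamma}$ with probability $1-o(1)$.

For $j\in J$ we have $|w_j-u_j|\le d^{-\gamma/2}\log d$. By (F4) and a union bound, $|u_j\cdot u_l|\le d^{-1/2}\log d$ for all distinct $j,l\le m/2$, with probability $1-o(1)$. Hence $|w_j|\in[1/2,2]$ and $|w_j\cdot w_l|\le d^{-\gamma/3}$ for distinct $j,l\in J$. ∎
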